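# LIMITS OF LEARNING USING EARLY PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *early predictor*, as defined by Fine, Gilad-Bachrach, Shamir and Tishby, guesses the label of almost every instance with inverse polynomial advantage from $O(\log d)$ examples, where $d$ is the VC dimension. One example suffices for homogeneous linear separators on the uniform ball. We show that this extends neither to all known distributions nor to degree two. First, there are fixed, known distributions on $\mathbb R^d$ under which the majority vote of polynomially many independent copies of any predictor, each given polylogarithmically many examples, has error at least $\frac12-o(1)$ on some linear separator. Second, quadratic separators on the uniform ball in $\mathbb R^n$ have no early predictor, even if $n^{1-\epsilon}$ examples are allowed. We also prove a hierarchy under the Gaussian distribution. For each fixed $k\ge2$, some class has an early predictor with $k$ examples, while with $k-1$ examples the advantage is at most $2^{-n/4}$ on an inverse polynomial fraction of the instances, for some target. The lower bounds are unconditional and hold without noise.

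## 1 Introduction

Fine, Gilad-Bachrach, Shamir and Tishby [10] proposed a general route to noise tolerant learning. One finds a rule which, given a very small sample, is slightly more likely to be right than wrong at almost every instance. One then runs it on many independent samples and takes the majority. They constructed such a rule for linear separators under the uniform distribution, and offered the method as an alternative to designing a *Statistical Query* (SQ) algorithm [13] for each problem. We ask how much of SQ learning this method can recover, and how much the size of the small sample matters.

Earlier work suggests that the size might not matter at all. The expected answer of a predictor with $k$ examples is a $k$-wise statistical query. Blum, Kalai and Wasserman [4] showed that for weak learning under a fixed distribution, queries of logarithmic arity are no stronger than unary ones. Feldman and Ghazi [9] went further: under a fixed distribution, any $k$-wise query can be simulated by unary queries with overhead $2^k$ times a polynomial. They also proved a strict hierarchy in $k$, but for distribution free learning.

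These simulations rule out early predictors for classes that are hard in the SQ model, and we know of no other published lower bound for early predictors. Such arguments do not apply to linear separators, which are SQ learnable under every distribution on instances of finite precision [3]. All the classes below consist of linear separators in a space of polynomial dimension. Our bounds use instead the fact that a vote returns the sign of a *single* expectation. Already for $k=1$, predictors of the form $yK(z,x)$ amount to the simplest notion of a good similarity function studied by Balcan, Blum and Srebro [1].

### 1.1 Summary of Results

Labels are $\pm1$. A *predictor with $k$ examples* is a possibly randomized rule which receives a sample $S$ of size $k\ge1$ and an instance $x$, and returns a label. It may depend on the distribution, and its running time is unrestricted. Let $P(S,x)\in[-1,1]$ be its expected output. For a target $c$ put
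$$T_c(x)=E_S\,P(S,x),$$
where $S$ consists of $k$ independent examples labeled by $c$. The *advantage* at $x$ is $c(x)T_c(x)$.

**Definition 1** *For $\alpha,\delta>0$, $P$ is an $(\alpha,\delta)$-predictor for a class $\mathcal C$ if $\Pr_x[c(x)T_c(x)\le\alpha]<\delta$ for every $c\in\mathcal C$.*

An early predictor [10] has $k=O(\log d)$ and satisfies this for every $\delta$, with $1/\alpha$ polynomial in $1/\delta$, in $d$ and in the dimension of the instances. (Real parameters of the target count as having unit size.) Our lower bounds hold even if the predictor is chosen after $\delta$.

**Definition 2** *A committee of size $N$ runs $P$ independently on $N$ independent samples and returns the majority label, breaking ties at random. Its error is the probability of a wrong label, over the samples, the coins and the instance.*

Our first result is that, for linear separators, knowing the distribution does not even allow such a committee to beat chance by a constant. The margin of $\mathrm{sign}\langle w,\cdot\rangle$ at a unit vector $x$ is $|\langle w,x\rangle|/|w|$.

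**Theorem 1** *Fix $B\ge1$ and $0<\epsilon<\frac12$. For every sufficiently large $d$ there is a distribution on the unit sphere of $\mathbb R^d$ with the following property. For every predictor with $k\le(\log d)^B$ examples and every $N\le d^B$, the committee of size $N$ has error greater than $\frac12-\epsilon$ on some homogeneous linear separator. This separator has margin at least $1/d$ on all but an $\epsilon$ fraction of the instances.*

Letting $B$ and $1/\epsilon$ grow slowly enough with $d$ gives one sequence of distributions which defeats all polylogarithmic $k$ and all polynomial $N$. By the Chernoff bound, linear separators then have no $(1/\mathrm{poly}(d),\delta)$-predictor with polylogarithmically many examples, for any constant $\delta<\frac12$.

Next we keep the distribution of [10] and raise the degree by one.

**Theorem 2** *Consider the concepts $\mathrm{sign}(x^{\top}Ax)$ under the uniform distribution on the unit ball of $\mathbb R^n$. Let $m\ge10$ be even and let $\delta=m^{-5m}$. Every $(\alpha,\delta)$-predictor with $k$ examples satisfies*
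$$\alpha\le\left(\frac{20\,m^{13}k}{n}\right)^{m/4}.$$

Thus if $k\le n^{1-\epsilon}$, then for each $C$ there is a constant $\delta$ at which advantage $n^{-C}$ is impossible for large $n$. In particular, this class has no early predictor.

Finally, in contrast with [4, 9], one additional example can make an exponential difference under a fixed distribution. Let $\mathcal S_{k,n}$ consist of the concepts cut out by $k$ parallel hyperplanes in $\mathbb R^n$,
$$c(x)=\mathrm{sign}\prod_{i=1}^k(\langle v,x\rangle-\theta_i),$$
where $|v|=1$, $\theta_i\in[0,1]$, and $|\theta_i-\theta_l|\ge n^{-2k-1}$ for $i\ne l$.

**Theorem 3** *Fix $k\ge2$ and let the instances be standard Gaussian. There is a constant $K$ such that for all sufficiently large $n$:*

*(a) A single predictor with $k$ examples is a $((\delta/n)^K,\delta)$-predictor for $\mathcal S_{k,n}$ for all $\delta\in(0,1)$. Classification noise of rate $\eta<\frac12$ multiplies its advantage by exactly $(1-2\eta)^k$.*

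*(b) No predictor with $k-1$ examples is a $(2^{-n/4},n^{-2k-1})$-predictor for $\mathcal S_{k,n}$.*

## 2 Early Predictors as Polynomials

All three proofs hide the target in a random subspace, as in the SQ lower bounds of Diakonikolas, Kane and Stewart [7]. In this section we show that $T_c(x)$ is then close to a polynomial in the low order moments of the target. The calculation is of the kind used for low degree likelihood ratios (cf. [5]).

Instances are standard Gaussian in $\mathbb R^n$. Let $W$ be a uniformly random $r\times n$ matrix with orthonormal rows. The target is $f\circ W$, where $f:\mathbb R^r\to\{\pm1\}$.

Fix $\mu\in(-1,1)$. Take inner products of functions of $(z_1,y_1,\dots,z_k,y_k)$ with respect to the measure in which all these variables are independent, the $z_l$ are Gaussian and the labels $y_l$ have mean $\mu$. For $g$ in Gaussian $L^2(\mathbb R^r)$ let
$$\Lambda_W(g)=\prod_{l=1}^k\Big(1+\frac{y_l}{1+\mu y_l}\,\big(g(Wz_l)-\mu\big)\Big).$$
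Then $\Lambda_W(f)$ is the density of a correctly labeled sample. Hence $T_{f\circ W}(x)=\langle P_x,\Lambda_W(f)\rangle$, where $P_x=P(\cdot,x)$ has norm at most 1.

Fix an integer $j\ge1$. Let $P_x'$ be the projection of $P_x$ on total Hermite degree less than $2j$ in $(z_1,\dots,z_k)$, and define
$$\Psi(g)=\langle P_x',\Lambda_W(g)\rangle .$$
The functional $\Psi$ depends on $W$ and $x$, but not on $f$. The variable $y/(1+\mu y)$ has mean 0 and variance $1/(1-\mu^2)$, so expanding the product gives two properties.

- **(P1)** $\Psi$ is a polynomial in the Hermite coefficients of $g-\mu$. Each monomial has at most $k$ factors, whose Hermite degrees sum to less than $2j$. In particular $\Psi(g)=\Psi(\pi g)$, where $\pi$ projects on polynomials of degree less than $2j$.
- **(P2)** If $\mu=0$, then $|\Psi(g)|^2\le\sum_l\binom kl\|g\|^{2l}$, also for complex $g$. If moreover $Eg=0$, the sum may be restricted to $l<2j$.

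**Lemma 1** *Fix $f$ and $x$, and let $V=E_W\big(T_{f\circ W}(x)-\Psi(f)\big)^2$.*

*(a) If $\mu=0$, then $V\le2^k(r^2j/n)^j$.*

*(b) Suppose that $f-\mu$ has no Hermite component of degree less than $\kappa$, where $\kappa\in\{1,2\}$. If $q=8r^2jk^{2/\kappa}/n\le\frac14$, then $V\le2q^j$.*

**Proof:** Let $w_i$ be the squared norm of the degree $i$ part of $f-\mu$, divided by $1-\mu^2$. In both cases $\sum_i w_i=1$. The squared norm $\beta_t$ of the degree $t$ part of $\Lambda_W(f)$ is the coefficient of $X^t$ in $(1+\sum_iw_iX^i)^k$.

Let $W'$ be an independent copy of $W$ and let $\rho=\|W'W^\top\|_{\rm op}\le1$. For fixed labels, the inner product of the degree $t$ parts for $W$ and $W'$ pairs their common Hermite tensor with itself through $(I_k\otimes W'W^\top)^{\otimes t}$. After averaging over labels, it is therefore at most $\beta_t\rho^t$ in absolute value. Parts of different degrees are orthogonal.

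Let $R_W$ be the part of $\Lambda_W(f)$ of degree at least $2j$, and let $e(W)=\langle P_x,R_W\rangle$, so that $V=E\,e(W)^2$. By Cauchy–Schwarz,
$$V^2\le\|E\,e(W)R_W\|^2=E\,e(W)e(W')\langle R_W,R_{W'}\rangle\le V\sum_{t\ge2j}\beta_tE\rho^t .\tag{1}$$
The last step uses $|ee'|\le(e^2+e'^2)/2$ and the fact that the law of $\rho$ given $W$ does not depend on $W$.

For independent uniform unit vectors, $E\langle w,w'\rangle^{2t}\le(2t-1)!!/n^t\le(t/n)^t$. Bounding $\rho$ by the Frobenius norm gives $E\rho^{2t}\le(r^2t/n)^t$, and hence $E\rho^t\le(r^2t/n)^{t/2}$. Part (a) follows since $\sum_t\beta_t=2^k$.

In case (b), inequality (1) gives $V\le\sum_l\binom klE\rho^{\max(\kappa l,2j)}$. As $\binom kl\le k^l/l!$, the terms with $\kappa l\le2j$ sum to at most $e(q/8)^j\le q^j$. Each other term is at most $(ek/l)^l(r^2\kappa l/n)^{\kappa l/2}\le q^{\kappa l/2}$, and these sum to at most $q^j$. □

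We write $\varphi$ for the Gaussian density, $He_t$ for the Hermite polynomials and $h_t=He_t/\sqrt{t!}$. Cauchy's estimate for $e^{s\tau-\tau^2/2}$ on $|\tau|=\sqrt t$ gives
$$|h_t(s)\varphi(s)|\le e^{|s|^2+t}\qquad(s\in\mathbb C).\tag{2}$$

## 3 Linear Separators

The proof of Theorem 1 uses pairs of targets that disagree on most instances but have nearly equal moments. We add to both a few thin slabs, far out in the tail. The slabs have negligible mass, yet they can move the moments much more than the difference between the two targets does. So if $\Psi$ tells the targets apart, it must become much larger when a few more slabs are added. Repeating this step makes $\Psi$ larger than (P2) allows. Forcing repeated growth in this way goes back to Beigel [2], and step functions with vanishing Gaussian moments were used for SQ lower bounds in [8].

We quote three classical facts.

- **Hobby and Rice [12].** Given $L$ integrable functions on an interval, some $\pm1$ valued function with at most $L$ sign changes is orthogonal to all of them.
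- **Bernstein's lemma.** A polynomial of degree at most $\nu$ which is bounded by 1 on $[-1,1]$ is bounded by $(2|\zeta|+1)^\nu$ at $\zeta\in\mathbb C$.
- **Brudnyi and Ganzburg [6].** A real polynomial of degree at most $\nu$ which is bounded by 1 on a subset of $[0,1]^p$ of measure $\beta>0$ is bounded by $(4p/\beta)^\nu$ on $[0,1]^p$.

**Lemma 2** *Let $u$ be entire on $\mathbb C^p$, real on $\mathbb R^p$, and bounded by $U$ on the polydisc of radius $R\ge2$. Let $Z\subseteq[0,1]^p$ have measure at least $\beta>0$. There is $K=K(p,\beta)$ such that for every integer $\nu\ge1$,*
$$\max_{\|\zeta\|_\infty\le1}|u(\zeta)|\le K^\nu\Big(\sup_Z|u|+UR^{-\nu}\Big),$$
*where the maximum is over complex $\zeta$.*

**Proof:** The Taylor polynomial of total degree $\nu$ is within $UR^{-\nu}$ of $u$ on the unit polydisc. Pass from its bound on $Z$ to $[0,1]^p$ by the Brudnyi–Ganzburg inequality. Then pass to the unit polydisc by Bernstein's lemma, losing a factor $7^\nu$ in each variable. □

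**Proof: of Theorem 1**

We may assume that $B$ is an integer. Constants, including those in $O(\cdot)$, depend only on $B$ and $\epsilon$, and $d$ is large.

*The distribution.* Let $L$ be the largest integer with $(L^{8B}+1)^{3L}\le d$. Put
$$n=L^{8B},\qquad R=L^{1/4},\qquad C=25B^2,\qquad \alpha=L^{-CL}.$$
Since $d\le L^{25BL}$, we have $k\le L^{2B}$ and $N\le1/\alpha$. An instance is the unit vector $(z,1)^{\otimes3L}/|(z,1)|^{3L}$, padded with zeros, where $z$ is standard Gaussian in $\mathbb R^n$. We regard predictors and concepts as functions of $z$.

Let $F:\mathbb R\to\{\pm1\}$ have at most $3L$ sign changes $\theta_l$, all with $|\theta_l|\le2R+1$, and let $|v|=1$. Then $F(\langle v,z\rangle)$ is a homogeneous linear separator. Its weight vector is, up to sign, the tensor product of the vectors $(v,-\theta_l)$ and of copies of $(0,1)$. With probability $1-o(1)$ we have $|(z,1)|\le2\sqrt n$ and $|\langle v,z\rangle-\theta_l|\ge L^{-2}$ for all $l$. Each of the $3L$ factors of the margin is then at least $1/n$, so the margin is at least $1/d$.

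Suppose for contradiction that the committee has error at most $\frac12-\epsilon$ on all these separators.

Use Section 2 with $r=1$, $W=v^\top$, $\mu=0$ and $j=(C+1)L$. For odd $F$, Lemma 1(b) applies with $\kappa=1$ and $q\le L^{-2}$, and gives
$$E_v\big(T_{F\circ W}(x)-\Psi(F)\big)^2\le2L^{-2L}\alpha^2.\tag{3}$$
By (P2) there is an integer constant $C_1$ such that
$$|\Psi(g)|\le U:=L^{C_1L}\quad\text{for all odd complex $g$ with }\|g\|\le2.\tag{4}$$

*The targets.* Choose a constant $A$ such that a standard Gaussian $s$ has $\Pr[|s|>A]\le\epsilon/2$. Apply the Hobby–Rice theorem on $[0,A]$ to $s\varphi,s^3\varphi,\dots,s^{2L-1}\varphi$. Extend the resulting function to an odd function $G$ which vanishes outside $[-A,A]$. In Gaussian $L^2$, $G$ is orthogonal to all polynomials of degree at most $2L$.

Let $\omega=e^{-5L-2j}$. For $a,w\in[0,1]$ define a pair of slabs by
$$b_{a,w}(s)=-2\,\mathrm{sign}(s)\,\mathbf 1\big[R(1+a)\le|s|\le R(1+a)+\omega w\big].$$
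For $\zeta=(a_1,w_1,\dots,a_i,w_i)\in[0,1]^{2i}$ put
$$F_\zeta(s)=\mathrm{sign}(s)\mathbf 1[|s|>A]+\sum_{l=1}^ib_{a_l,w_l}(s).$$
We call $i$ the *level*. It will be bounded by a constant. For all but an $o(1)$ fraction of $\zeta$ the slabs are disjoint. In that case $F_\zeta+G$ and $F_\zeta-G$ are odd and $\pm1$ valued almost everywhere, with at most $2L+3+4i\le3L$ sign changes. They are therefore legitimate targets, and they disagree on $[-A,A]$.

The coefficients of $\pi b_{a,w}$ are the integrals of $-4h_t\varphi$ from $R(1+a)$ to $R(1+a)+\omega w$, for odd $t<2j$. They extend to entire functions of $(a,w)$. For $|a|,|w|\le R$ the segment of integration lies in $|s|\le2\sqrt L$, so (2) gives
$$\|\pi b_{a,w}\|\le4\omega R\sqrt{2j}\,e^{4L+2j}\le1/L.$$
Hence $\|\pi F_\zeta\|\le\frac32$ on the polydisc of radius $R$. By (4), the entire function $u_i(\zeta)=\Psi(\pi F_\zeta)$ is bounded by $U$ there. Let $M_i$ be the maximum of $|u_i|$ on the unit polydisc. Since a slab may have width zero,
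$$M_i\le M_{i+1}\le U.\tag{5}$$

*The difference between the targets is a small combination of slabs.* For $a\in[0,1]$ let $\dot b_a=\partial_w\pi b_{a,w}|_{w=0}$, so that $\|\dot b_a\|\le1$. For an odd polynomial $p$ of degree less than $2j$,
$$\langle\dot b_a,p\rangle=-4\omega\varphi(s)p(s),\qquad s=R(1+a).$$
Normalize $p$ so that $\max_{[R,2R]}|p|=1$. Then $\max_a|\langle\dot b_a,p\rangle|\ge4\omega\varphi(2R)\ge e^{-O(L)}$.

By Bernstein's lemma $|p|\le11^{2j}$ on the disc $|s|\le R$, so the coefficient of $s^t$ in $p$ is at most $11^{2j}R^{-t}$ in absolute value. The function $G$ annihilates the terms with $t\le2L$. Therefore
$$|\langle G,p\rangle|\le11^{2j}(A/R)^{2L}\le e^{O(L)}L^{-L/2}.$$
With $\lambda=L^{-2L/5}$ we conclude that $|\langle G,p\rangle|\le\lambda\max_a|\langle\dot b_a,p\rangle|$ for all such $p$. By the separating hyperplane theorem,
$$\pi G\in\lambda\cdot\mathrm{conv}\{\pm\dot b_a:a\in[0,1]\}.\tag{6}$$

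Choose a constant integer $J\ge1$ with $2U(2\lambda)^{J+1}\le L^{-L}\alpha$. For $\zeta\in[0,1]^{2i}$, expand $\Psi(F_\zeta+\sigma G)$ in powers of $\sigma$. By (4) and (6) it is bounded by $U$ for $|\sigma|\le1/(2\lambda)$. So the coefficients of order greater than $J$ have absolute sum at most $L^{-L}\alpha$.

For $1\le t\le J$, multilinearity and (6) bound the coefficient of $\sigma^t$ by
$$\lambda^t\max_{a'_1,\dots,a'_t}\big|D^t\Psi(\pi F_\zeta)[\dot b_{a'_1},\dots,\dot b_{a'_t}]\big|.$$
This derivative is a mixed partial derivative of $u_{i+J}$ in $t$ distinct new widths, taken where all $J$ new widths are zero. By Cauchy's estimate its absolute value is at most $M_{i+J}$. Writing $\Psi_\pm=\Psi(F_\zeta\pm G)$, we obtain
$$|\Psi_\pm-u_i(\zeta)|\le\Delta_i:=2\lambda M_{i+J}+L^{-L}\alpha.\tag{7}$$

*A successful vote separates the targets.* Let $\psi(t)$ be the expected majority of $N$ independent signs of mean $t$. For odd $N$, $\psi'$ is proportional to $(1-t^2)^{(N-1)/2}$. For even $N$ the function is the same as for $N-1$. Thus $\psi$ is odd, increasing, $N$-Lipschitz and concave on $[0,1]$. It follows that
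$$|\psi(t)-\psi(t')|>\epsilon\quad\Longrightarrow\quad|t-t'|\ge\epsilon\max(\alpha,|t|,|t'|).\tag{8}$$
Indeed, the Lipschitz bound gives the term $\alpha$. The other terms are clear for opposite signs, and for $0\le t'<t$ concavity gives $\psi(t)-\psi(t')\le(t-t')/t$.

Fix $v$ and a $\zeta$ with disjoint slabs. Let $c_\pm$ be the two targets and let $T_\pm=T_{c_\pm}(x)$. Our assumption gives
$$E_x[c_+\psi(T_+)+c_-\psi(T_-)]\ge4\epsilon.$$
The instances with $|\langle v,x\rangle|>A$ contribute at most $\epsilon$, and elsewhere $c_-=-c_+$. So $E_x|\psi(T_+)-\psi(T_-)|\ge3\epsilon$, and this difference exceeds $\epsilon$ with probability at least $\epsilon$.

Now let $v$ and $\zeta$ be uniform. By (3), both $|T_\pm-\Psi_\pm|$ are at most $\epsilon\alpha/10$ with probability $1-o(1)$. Together with (8), this shows that at each level
$$|\Psi_+-\Psi_-|\ge\frac\epsilon2\max(\alpha,|\Psi_+|)\tag{9}$$
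with probability at least $\epsilon/2$ over $(v,x,\zeta)$.

Call a level *good* for $(v,x)$ if (9) holds on a set of $\zeta$ of measure at least $\epsilon/4$. Each level is good with probability at least $\epsilon/4$. Put $t_0=3(C+C_1)+1$. Among the levels $J,2J,\dots,\lceil4t_0/\epsilon\rceil J$, some pair $(v,x)$ therefore has at least $t_0$ good ones. Fix this pair.

*Growth.* Let $i$ be good. By (7) and (9), $\max(\alpha,|u_i(\zeta)|)\le5\Delta_i/\epsilon$ on a set of measure at least $\epsilon/4$. Apply Lemma 2 with $\nu=4(C+C_1+1)L$, for which $UR^{-\nu}=L^{-L}\alpha$. The number of variables is bounded by a constant, so
$$\max(\alpha,M_i)\le e^{O(L)}\big(L^{-2L/5}M_{i+J}+L^{-L}\alpha\big).$$
The second term contributes at most $\alpha/2$. Hence
$$M_{i+J}\ge L^{L/3}\max(\alpha,M_i).$$
By (5), nothing is lost between good levels. After $t_0$ of them we have $U\ge L^{t_0L/3}\alpha>L^{C_1L}=U$, a contradiction. □

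## 4 Quadratic Separators

In the previous section the distribution was ours to choose. We now return to the uniform ball. We construct $m$ quadratic cones whose values of $\Psi$ satisfy a linear relation, and a set of instances on which correct prediction would violate that relation.

**Proof: of Theorem 2**

A radial map carries the Gaussian distribution to the uniform distribution on the ball and preserves every concept in the class. So we may work with Gaussian instances. We may also assume $20m^{13}k\le n$, since otherwise there is nothing to prove.

Split a Gaussian point of $\mathbb R^{2m+2}$ into planar blocks $\xi_*$ and $\xi_i$, $i\in\mathbb Z_m$. The variables $Y_*=|\xi_*|^2/2$ and $Y_i=|\xi_i|^2/2$ are independent exponentials of mean 1. For $u\in(0,1]^m$ define the quadratic separator
$$f_u=\mathrm{sign}\Big(Y_*-\sum_i(1/u_i-1)Y_i\Big).$$
Integrating over $Y_*$ shows that $\Pr[f_u=1]=\Phi:=\prod_iu_i$. It also shows that, conditioned on $f_u=1$, the variables have the joint law of
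$$Y_i=u_iE_i,\qquad Y_*=E_*+\sum_i(1-u_i)E_i,$$
where the $E$'s are independent exponentials of mean 1. The angles of the blocks remain independent and uniform.

Averaging a polynomial of degree $t$ over the angles leaves a polynomial of degree at most $t/2$ in the $Y$'s. Hence *each Hermite coefficient of $f_u$ of degree $t\ge1$ equals $\Phi$ times a polynomial of degree at most $t/2$ in $u$.*

Put $\tau=m^{-4}$. For $l\in\mathbb Z_m$ let $f_l$ be the separator with
$$u_i=\tau+(1-\tau)\sin^2\frac{\pi(i-l)}m .$$
These vectors $u$ are cyclic shifts of each other, so they have the same $\Phi$. Use Section 2 with $r=2m+2$, $\mu=2\Phi-1$ and $j=m/2$. By (P1), $\Psi(f_l)$ is the value at $u$ of one polynomial of degree less than $m/2$. It is therefore a trigonometric polynomial of degree less than $m/2$ in $2\pi l/m$, and
$$\sum_{l\in\mathbb Z_m}(-1)^l\Psi(f_l)=0\qquad\text{for all }W,x.\tag{10}$$

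Consider the event that the point $Wx$ satisfies
$$Y_*\in[1,2],\qquad Y_i\le\tau/4\ \ (i\text{ even}),\qquad Y_i\in[3\tau,4\tau]\ \ (i\text{ odd}).$$
Its probability is at least $\frac15(\tau/5)^m$, which is at least $4m\delta$ for $m\ge10$.

On this event $f_l(Wx)=(-1)^l$ for all $l$. To see this, note that $u_i\ge4/m^2$ for $i\ne l$, so these indices contribute at most $m^3\tau\le\frac14$ to $\sum_i(1/u_i-1)Y_i$. The index $i=l$ contributes at most $\frac14$ if $l$ is even, and more than 2 if $l$ is odd.

Write $T_l=T_{f_l\circ W}(x)$. With probability at least $3m\delta$ over $(W,x)$, the event holds and all $m$ advantages exceed $\alpha$. By (10) we then have $\sum_l(-1)^l(T_l-\Psi(f_l))>m\alpha$, and so $\sum_l(T_l-\Psi(f_l))^2>m\alpha^2$.

Each $f_l$ is even and has mean $\mu$, so Lemma 1(b) applies with $\kappa=2$ and $q\le20m^3k/n$. Taking expectations gives $3m^2\delta\alpha^2\le2mq^{m/2}$. Thus $\alpha^2\le q^{m/2}/\delta=(m^{10}q)^{m/2}$. □

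The proof uses only forms of rank at most $2m+2$. For fixed $m$ these have VC dimension $O(n)$ [11]. A consistent learner with $O(n)$ examples therefore has expected error below $\delta/4$, and is a $(\frac12,\delta)$-predictor by Markov's inequality. For this subclass, the range $k\le n^{1-\epsilon}$ is thus nearly the largest possible.

## 5 The Number of Examples

For $\theta\in[0,1]^k$ let $F_\theta(s)=\mathrm{sign}\prod_i(s-\theta_i)$. If the $\theta_i$ are in increasing order, then almost everywhere
$$F_\theta(s)=(-1)^k+2\sum_i(-1)^{k-i}\mathbf 1[s>\theta_i].\tag{11}$$
The upper bound estimates a Hankel determinant, the classical device for recovering nodes from moments (cf. [15]). The lower bound uses the fact, familiar from the theory of perceptrons [14], that a $k$-fold difference annihilates polynomials of degree $k-1$. In this section constants depend only on $k$.

**Proof: of Theorem 3(a)**

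Let $\lambda=\sqrt{1-1/n}$. The density of $N(0,\lambda^2I)$ with respect to $N(0,I)$ is $\chi(z)=\lambda^{-n}e^{-|z|^2/(2n-2)}$. For a multi-index $\beta\ne0$ of bounded order, the one example statistic $y\,\chi(z)He_\beta(z/\lambda)$ is bounded by $n^{O(1)}$. By (11) its expectation is
$$E[c(\lambda z)He_\beta(z)]=v^\beta\sum_i\gamma_iHe_{|\beta|-1}(\theta_i/\lambda),\qquad\gamma_i=2(-1)^{k-i}\varphi(\theta_i/\lambda).$$

Put $m_t=\sum_i\gamma_i\theta_i^t$ for $0\le t<2k$. A power $\theta^t$ is a combination of the $He_{t'}(\theta/\lambda)$ with $t'\le t$ of the same parity, and $|v|^2=1$. Linear combinations of our statistics therefore give unbiased one example estimators, bounded by $n^{O(1)}$, of
$$m_tv\quad(t\text{ even}),\qquad m_t\ \text{ and }\ m_tvv^\top\quad(t\text{ odd}).$$

Let $s=\langle v,x\rangle$ and $H_{ab}=m_{a+b}s-m_{a+b+1}$ for $0\le a,b<k$. Since $H_{ab}=\sum_i\theta_i^a\,\gamma_i(s-\theta_i)\,\theta_i^b$, the Vandermonde formula gives
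$$\det H=\prod_{i<l}(\theta_i-\theta_l)^2\prod_i\gamma_i(s-\theta_i).\tag{12}$$

One example estimates the number $H_{ab}$ when $a+b$ is even, and the vector $H_{ab}v$ when $a+b$ is odd. Each term of the determinant has an even number of entries of the second kind. Use a separate example for each row, and pair the vector estimates by inner products. Since $\langle v,v\rangle=1$, this gives an unbiased estimator of $\det H$ from $k$ examples, bounded by $n^{O(1)}(1+|x|)^k$.

Divide the estimator by this bound and multiply it by the sign of $\prod_i\gamma_i$, which depends only on $k$. Let the result be $P(S,x)$. By (12) and the spacing of the $\theta_i$,
$$c(x)T_c(x)\ge n^{-O(1)}(1+|x|)^{-k}\prod_i|s-\theta_i|.$$
With probability greater than $1-\delta$, we have $|x|^2\le2n/\delta$ and $|s-\theta_i|\ge\delta/(2k)$ for all $i$. The advantage then exceeds $(\delta/n)^K$.

Finally, $P$ is $y_1\cdots y_k$ times a function of the instances, so noise multiplies its expectation by $(1-2\eta)^k$. This includes persistent noise, because the instances are almost surely distinct. □

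For the lower bound we quote Markov's inequality for convex bodies [16]: on a convex body of minimal width $w$, a polynomial $p$ of degree $\nu$ satisfies $|\nabla p|\le(4\nu^2/w)\max|p|$.

**Proof: of Theorem 3(b)**

Put $\alpha=2^{-n/4}$ and $\delta=n^{-2k-1}$, and suppose that such a predictor exists. Use Section 2 with $r=1$, $W=v^\top$, $\mu=0$ and $j=\lfloor n/3\rfloor$. The polynomial $\Psi$ has degree at most $k-1$. Write $u(\theta)=\Psi(F_\theta)$ and $s=\langle v,x\rangle$.

Choose $\theta$ uniformly in $[0,1]^k$. It violates the spacing condition with probability $O(\delta)$. By Lemma 1(a), the probability that $u(\theta)$ differs from $T_{F_\theta\circ W}(x)$ by more than $\alpha/2$ is $O(2^{n/2}3^{-n/3})$, which is exponentially small. The event $s\in[\frac13,\frac23]$ has constant probability. We can therefore fix $(v,x)$ with $s\in[\frac13,\frac23]$ such that
$$\Pr_\theta\big[F_\theta(s)u(\theta)\le\alpha/2\big]=O(\delta).\tag{13}$$
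In particular $M=\max_{[0,1]^k}|u|\ge\alpha/2$. Let $\theta^*$ attain this maximum.

We first find a point where $|u|$ is large and $s$ lies on a boundary. Sort $\theta^*_1,\dots,\theta^*_k,s$ as $t_0\le\dots\le t_k$. For $\sigma\in\{\pm1\}^k$, let $F^\sigma$ equal $(-1)^k$ to the left of $t_0$, $\sigma_i$ on $(t_{i-1},t_i)$, and 1 to the right of $t_k$. This function is affine in $\sigma$ and $\deg\Psi<k$, so
$$\sum_\sigma\sigma_1\cdots\sigma_k\,\Psi(F^\sigma)=0.\tag{14}$$

The sequence $(-1)^k,\sigma_1,\dots,\sigma_k,1$ changes sign at a set of positions $I\subseteq\{0,\dots,k\}$ with $|I|\equiv k\pmod 2$. For exactly one $\sigma$, the set $I$ omits just the position of $s$, and then $F^\sigma=F_{\theta^*}$. For any other $\sigma$, either $|I|=k$ and $I$ contains the position of $s$, or $|I|\le k-2$. In the second case, add $k-|I|$ copies of $s$ to the list $(t_i)_{i\in I}$; their number is even, so they do not change the function. In both cases $F^\sigma=F_\theta$ almost everywhere, for some $\theta$ having a coordinate equal to $s$. By (14), one such point $\theta^0$ satisfies
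$$|u(\theta^0)|\ge2^{-k}M.\tag{15}$$

Next we show that $u$ varies slowly. The curve $\Gamma(t)=\pi\mathbf 1[\,\cdot>t]$ is entire, and by (2) its norm is at most $e^{2n}$ for $|t|\le2$. Its Taylor polynomial of degree $4n$ is therefore within $2^{-n}$ of it on $[0,1]$. By (P2) and Cauchy's estimate, $\Psi$ is $O(1)$-Lipschitz on the ball of radius 2. Substituting in (11), we find that on the simplex $0\le\theta_1\le\dots\le\theta_k\le1$ the function $u$ is within $O(2^{-n})$ of a polynomial of degree at most $4kn$. Markov's inequality gives
$$|u(\theta)-u(\theta')|\le O(n^2M)\|\theta-\theta'\|_\infty+O(2^{-n}).\tag{16}$$
This holds on the whole cube, because $u$ is symmetric and sorting does not increase $\ell_\infty$ distances.

By (15) and (16), $u$ has constant sign on the box $\{\theta\in[0,1]^k:\|\theta-\theta^0\|_\infty\le\varrho\}$, for some $\varrho=\Theta(n^{-2})$. Take a coordinate in which $\theta^0$ equals $s$. Reflecting it about $s$ preserves the box and reverses the label $F_\theta(s)$. So $u$ has the wrong sign on half of the box, a set of measure $\Omega(n^{-2k})$. This contradicts (13). □

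## 6 Conclusions and Further Research

Voting over early predictors is strictly weaker than SQ learning, even when the distribution is known. It fails for linear separators under a suitable distribution, and for quadratic separators under the uniform one. Where it succeeds, the examples cannot always be used one at a time: each constant number of examples is more powerful than the one before.

Two quantitative questions remain. Theorem 1 shows only that the committee must be of superpolynomial size. We do not know whether, for linear separators at constant error, quasi-polynomial committees with polylogarithmic samples suffice under every known distribution. Theorem 3 treats constant $k$, and it would be interesting to know whether the hierarchy stays strict up to $k=\Theta(\log d)$.
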